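\documentclass[conference]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\boldB}{\mathbf{B}}
\newcommand{\boldS}{\mathbf{S}}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}

\begin{document}
\title{A Four-Bit Proof that Antichain-Realizable Atoms\\ Do Not Determine Mutual Information}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Partial Information Decomposition (PID) labels the parts of a mutual information by antichains of source groups. Lyu, Clark, and Raviv introduced the antichain-realizable atom model, in which an atom is the entropy of the target components having a given recovery pattern. They proved that, for three or more sources, no function of these atoms returns the mutual information. Their proof analyzes two systems of nine bits built from one-time pads. We first give a one-paragraph proof based on four bits, any three of which are independent. It involves no masking or decoding, and it applies to every number of sources from two on. We then tighten the model by asking each whole atom to be either determined by or independent of each source group, and show that the impossibility then holds exactly when there are at least three sources. Both results concern the atoms of this model, not arbitrary PID measures.
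\end{abstract}

\section{Introduction}
Several sources can inform a target separately, redundantly, or only in combination. The Partial Information Decomposition (PID) of Williams and Beer~\cite{WB} describes these possibilities by splitting the mutual information $I(\boldS;T)$ between sources $\boldS=\{S_1,\dots,S_n\}$ and a target $T$ into \emph{atoms}, one for each antichain of source groups. Its applications range from neural data~\cite{Newman} to multimodal learning~\cite{Liang}.

Many natural requirements on these atoms conflict once there are three sources~\cite{RBOJ,Rauh,Matthias,Gutknecht}; see~\cite{Liardi} for a survey. Rauh~\cite{Rauh} suggested that the lattice may be at fault, since it has no place for dependence that is absent from every pair of variables. Lyu, Clark, and Raviv showed, under axioms on redundancy, that two systems can have equal atoms and unequal mutual information~\cite{LCR-PRE,LCR-whole}. They later obtained this conclusion without those axioms, for a class of systems whose atoms are read off from latent components~\cite[Thm.~1]{LCR}.

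This paper asks how little is needed to prove the last result. The earlier constructions all use secret sharing to give three target bits the labels $\{\{i\}\{jk\}\}$. We observe that this step can be dropped. A label is computed from one target component at a time, so a dependence among four components can change the entropy of the target while every label stays as simple as possible.

We make two contributions. First, we prove \cite[Thm.~1]{LCR} by splitting four bits between two sources and varying the bias of their parity. The proof uses the model and atoms of~\cite{LCR} unchanged, invokes no earlier result, and extends the range from $n\ge3$ to $n\ge2$. Second, we consider a stricter model that excludes this example, and show that there the impossibility holds if and only if $n\ge3$. The second result is not needed for the first.

Section~\ref{sec:pid} gives the definitions and reviews the earlier witnesses. Section~\ref{sec:main} contains the four-bit proof. Section~\ref{sec:block} treats the stricter model, and Section~\ref{sec:discussion} discusses the scope of the results.

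\section{Partial Information Decomposition}
\label{sec:pid}
This section fixes the setting of~\cite{LCR}. All variables have finite alphabets, logarithms are in base two, and $h(p)$ is the entropy of a $\operatorname{Bernoulli}(p)$ variable. For $\boldB\subseteq[n]$, write $S_{\boldB}=(S_i)_{i\in\boldB}$.

\subsection{Redundancy lattice and atom model}
The \emph{redundancy lattice} $\cA(\boldS)$ consists of the nonempty families of nonempty subsets of $[n]$ in which no member contains another. We abbreviate, for instance, $\{\{1\},\{2,3\}\}$ to $\{\{1\}\{23\}\}$. The order on the lattice will not be needed.

\begin{definition}[{Antichain-realizable atom model~\cite[Def.~6]{LCR}}]
\label{def:model}
A \emph{model} consists of random variables $x_1,\dots,x_m$, called \emph{components}, and sets $J_1,\dots,J_n,J_T\subseteq[m]$ with $J_T\subseteq\bigcup_iJ_i$. Its sources are $S_i=(x_j)_{j\in J_i}$ and its target is $T=(x_j)_{j\in J_T}$. The following must hold:
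\begin{enumerate}
\item[(i)] every component determined by $T$ has its index in $J_T$;
\item[(ii)] the components of each source are mutually independent;
\item[(iii)] for $j\in J_T$ and $\boldB\subseteq[n]$, the component $x_j$ is either determined by $S_{\boldB}$ or independent of $S_{\boldB}$.
\end{enumerate}
\end{definition}

\begin{definition}[Labels and atoms]
\label{def:atoms}
The \emph{label} $\alpha(x_j)\in\cA(\boldS)$ of a nonconstant target component is the family of minimal sets $\boldB$ for which $S_{\boldB}$ determines $x_j$. Let $U_\alpha$ be the tuple of target components with label $\alpha$. The \emph{atom} at $\alpha$ is
\begin{equation}
\label{eq:atoms}
\Pi^T_{\boldS}(\alpha)=H(U_\alpha),
\end{equation}
which is $0$ if the tuple is empty.
\end{definition}

Formula~\eqref{eq:atoms} specifies the atoms that \cite[Thm.~1]{LCR} is about. It is displayed in \cite[Lemma~4]{LCR}, whose proof motivates it and then adopts it as a definition, as we do here. In every model the sources determine the target, so
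\begin{equation}
\label{eq:IH}
I(\boldS;T)=H(T).
\end{equation}

\subsection{Earlier witnesses for three sources}
The proof in~\cite{LCR} uses two systems of nine components, generated by six and five free bits. In each, three target bits are shared through three one-time pads, and both recovery and secrecy are checked for each target bit. The smallest earlier pair that we know appears in~\cite{LCR-PRE,LCR-whole}. It keeps the first nine-component system and compares it with the XOR system of~\cite{RBOJ}. In all these systems the three atoms $\{\{i\}\{jk\}\}$ equal $1$, while $I(\boldS;T)$ is $3$ or $2$.

We keep from these works the strategy of exhibiting equal atoms with unequal mutual information. Our construction rests on the classical parity example of limited independence, usually attributed to Bernstein. A noisy three-bit version of it was used for PID in~\cite[Remark~1]{Rauh}.

\section{Structural Limitation from Four Bits}
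\label{sec:main}
The case $n\ge3$ of the following statement is \cite[Thm.~1]{LCR}.

\begin{theorem}
\label{thm:main}
Let $n\ge2$ and $K=|\cA(\boldS)|$. No function $f:\mathbb{R}^K\to\mathbb{R}$ satisfies
\begin{equation}
\label{eq:f}
I(\boldS;T)=f\bigl((\Pi^T_{\boldS}(\alpha))_{\alpha\in\cA(\boldS)}\bigr)
\end{equation}
for all models with $n$ sources, where the atoms are given by~\eqref{eq:atoms}.
\end{theorem}

\subsection{Construction and proof}
Fix $p\in[0,1]$. Let $(x_1,x_2,x_3,x_4)\in\{0,1\}^4$ take each odd-weight value with probability $p/8$ and each even-weight value with probability $(1-p)/8$. Set
\begin{equation}
\label{eq:four}
S_1=(x_1,x_2),\quad S_2=(x_3,x_4),\quad T=(x_1,x_2,x_3,x_4).
\end{equation}
Each remaining source is an \emph{idle bit}, that is, a new fair bit independent of all other components and not included in $T$.

\begin{lemma}[Four-bit witness]
\label{lem:four}
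For every $p$, the system~\eqref{eq:four} is a model. Its atoms at $\{\{1\}\}$ and $\{\{2\}\}$ equal $2$, all other atoms equal $0$, and $I(\boldS;T)=3+h(p)$.
\end{lemma}

\begin{proof}
Any values of three of the four bits have one odd and one even completion, and so have probability $1/8$. Thus any three of the bits are independent and fair, which gives~(ii). Condition~(i) holds because the only components outside $T$ are idle bits. Let $x_j$ be a bit of $S_i$, where $i\in\{1,2\}$. If $i\in\boldB$, then $S_{\boldB}$ contains $x_j$. If $i\notin\boldB$, then $S_{\boldB}$ consists of idle bits and at most two other target bits, so it is independent of $x_j$. This gives~(iii) and $\alpha(x_j)=\{\{i\}\}$. Hence $U_{\{\{i\}\}}=S_i$, which has entropy $2$, and every other $U_\alpha$ is empty. Finally, $T$ is uniform on eight values given its parity, so $I(\boldS;T)=H(T)=h(p)+3$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
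By Lemma~\ref{lem:four}, the right side of~\eqref{eq:f} is the same for $p=1/2$ and $p=1/4$. The left side is $4$ in the first case and less than $4$ in the second.
\end{proof}

The bound $n\ge2$ is sharp. With one source, every nonconstant target component has label $\{\{1\}\}$, and the single atom equals $H(T)=I(\boldS;T)$.

\subsection{The choice of components}
The atoms~\eqref{eq:atoms} are computed from a model, and one distribution may have several. Call two models \emph{equivalent} if their sources and targets have the same joint distribution after a one-to-one relabeling of the values of each source and of the target.

\begin{remark}
Equivalent models can have different atoms. For $p=0$ and $n=2$ in~\eqref{eq:four}, put $w=x_1\oplus x_2=x_3\oplus x_4$. The model with sources $(x_1,w)$ and $(x_3,w)$ and target $(x_1,x_3,w)$ is equivalent to~\eqref{eq:four}, yet it has three atoms equal to $1$.
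\end{remark}

This is the reason for using $p=1/4$ instead of $p=0$ above. The next lemma, proved in Appendix~\ref{app:rigid}, shows that our two witnesses have no such ambiguity.

\begin{lemma}
\label{lem:rigid}
If $0<p<1$, every model equivalent to~\eqref{eq:four} has the atoms listed in Lemma~\ref{lem:four}.
\end{lemma}

Theorem~\ref{thm:main} therefore also holds as a statement about joint distributions, whichever model is chosen for each distribution.

\section{Structural Limitation in a Stricter Model}
\label{sec:block}
In~\eqref{eq:four} with $p\ne1/2$, each bit of $U_{\{\{1\}\}}$ is independent of $S_2$, but the pair is not. Definition~\ref{def:model} permits this. We now examine what happens when it is forbidden.

\begin{definition}[Block model]
\label{def:block}
A model is a \emph{block model} if, for every $\alpha\in\cA(\boldS)$ and $\boldB\subseteq[n]$, the tuple $U_\alpha$ is either determined by $S_{\boldB}$ or independent of $S_{\boldB}$.
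\end{definition}

\begin{theorem}
\label{thm:block}
A function $f$ satisfying~\eqref{eq:f} for all block models with $n$ sources exists if and only if $n\le2$.
\end{theorem}

For $n\ge3$ we again vary a parity, and add a single mask. Let $T=(t_1,t_2,t_3)\in\{0,1\}^3$ take each odd-weight value with probability $p/4$ and each even-weight value with probability $(1-p)/4$. Let $r$ be a fair bit independent of $T$. With subscripts read modulo $3$, set
\begin{equation}
\label{eq:cyclic}
S_i=(t_i,y_i),\qquad y_i=r\oplus t_{i+1},\qquad i=1,2,3,
\end{equation}
and let the remaining sources be idle bits. The components are the $t_i$, the $y_i$, and the idle bits.

We claim no novelty for~\eqref{eq:cyclic} as a secret sharing scheme. Its recovery pattern is that of the earlier witnesses and of the three-participant problem in~\cite{Csirmaz}. Its cyclic form resembles \cite[Example~1]{Rauh}, which has one secret and three masks. The following lemma is proved in Appendix~\ref{app:cyclic}.

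\begin{lemma}[One-mask witness]
\label{lem:cyclic}
For every $p\in[0,1]$, the system~\eqref{eq:cyclic} is a block model. Its atoms at $\{\{1\}\{23\}\}$, $\{\{2\}\{13\}\}$, and $\{\{3\}\{12\}\}$ equal $1$, all other atoms equal $0$, and $I(\boldS;T)=2+h(p)$. If $0<p<1$, every equivalent model has the same atoms.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:block}]
For $n\ge3$, apply Lemma~\ref{lem:cyclic} with $p=1/2$ and $p=1/4$. The case $n=1$ was settled in Section~\ref{sec:main}.

Let $n=2$. Each target component belongs to a source, so the only possible labels are $\{\{1\}\}$, $\{\{2\}\}$, and $\{\{1\}\{2\}\}$. Call the corresponding tuples $U_1$, $U_2$, and $U_0$. By Definition~\ref{def:block}, $U_1$ is independent of $S_2$, which determines $(U_2,U_0)$. Likewise, $U_2$ is independent of $S_1$, which determines $U_0$. Hence $H(T)=H(U_1)+H(U_2)+H(U_0)$, and by~\eqref{eq:IH} we may take $f$ to be the sum of the atoms.
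\end{proof}

At $p=1/2$ and $p=0$, Lemma~\ref{lem:cyclic} reproduces the atoms and the mutual informations $3$ and $2$ of the witness pair in \cite[Lemma~5]{LCR}. It does so with six components and one verification covering both systems.

\section{Discussion}
\label{sec:discussion}
The impossibility theorem of~\cite{LCR} needs neither secret sharing nor a third source. In~\eqref{eq:four} the two sources have mutual information $1-h(p)$, and no single component reveals it. For $0<p<1$ this is dependence without a common part, in the sense of G\'acs and K\"orner~\cite{GK}. The same phenomenon is known to produce negative atoms when redundancy is defined through common randomness~\cite{Griffith}. Theorem~\ref{thm:block} shows that a third source becomes necessary, and suffices, once the all-or-nothing condition is imposed on whole atoms.

Like \cite[Thm.~1]{LCR}, our theorems concern the atoms~\eqref{eq:atoms}. They do not conflict with two-source decompositions such as~\cite{BROJA}, whose atoms sum to $I(\boldS;T)$ by construction and take other values on~\eqref{eq:four} when $p\ne1/2$. We also do not reprove the axiomatic results of~\cite{LCR-PRE,LCR-whole}, which have different hypotheses.

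The two families give small tests for the relation-based representations proposed in~\cite{LCR}. Any extra data that restores $I(\boldS;T)$ must, on each family, determine the entropy $h(p)$ of the target's parity.

\begin{thebibliography}{99}
\bibitem{WB}
P.~L. Williams and R.~D. Beer, ``Nonnegative decomposition of multivariate information,'' arXiv:1004.2515, 2010.

\bibitem{Newman}
E.~L. Newman, T.~F. Varley, V.~K. Parakkattu, S.~P. Sherrill, and J.~M. Beggs, ``Revealing the dynamics of neural information processing with multivariate information decomposition,'' \emph{Entropy}, 24(7):930, 2022.

\bibitem{Liang}
P.~P. Liang \emph{et al.}, ``Quantifying \& modeling multimodal interactions: An information decomposition framework,'' \emph{Advances in Neural Information Processing Systems}, 36:27351--27393, 2023.

\bibitem{RBOJ}
J.~Rauh, N.~Bertschinger, E.~Olbrich, and J.~Jost, ``Reconsidering unique information: Towards a multivariate information decomposition,'' in \emph{Proc. IEEE ISIT}, pp. 2232--2236, 2014.

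\bibitem{Rauh}
J.~Rauh, ``Secret sharing and shared information,'' arXiv:1706.06998, 2017.

\bibitem{Matthias}
P.~H. Matthias, A.~Makkeh, M.~Wibral, and A.~J. Gutknecht, ``Novel inconsistency results for partial information decomposition,'' arXiv:2512.16662, 2025.

\bibitem{Gutknecht}
A.~J. Gutknecht, ``Partial information decomposition when some sources are known: A source chain rule and a no-go theorem,'' arXiv:2610.33743, 2026.

\bibitem{Liardi}
A.~Liardi, K.~J.~A. Down, G.~Blackburne, M.~Neri, and P.~A.~M. Mediano, ``The mathematical landscape of partial information decomposition: A comprehensive review of properties and measures,'' arXiv:2603.06678, 2026.

\bibitem{LCR-PRE}
A.~Lyu, A.~Clark, and N.~Raviv, ``Multivariate partial information decomposition: Constructions, inconsistencies, and alternative measures,'' \emph{Physical Review E}, 113(3):034102, 2026.

\bibitem{LCR-whole}
A.~Lyu, A.~Clark, and N.~Raviv, ``The whole is less than the sum of parts: Subsystem inconsistency in partial information decomposition,'' arXiv:2510.14864, 2025.

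\bibitem{LCR}
A.~Lyu, A.~Clark, and N.~Raviv, ``Structural impossibility of antichain-lattice partial information decomposition,'' arXiv:2604.03869, 2026.

\bibitem{Csirmaz}
L.~Csirmaz, ``Gruppen secret sharing, or, how to share several secrets if you must?'' arXiv:1310.4652, 2013.

\bibitem{GK}
P.~G\'acs and J.~K\"orner, ``Common information is far less than mutual information,'' \emph{Problems of Control and Information Theory}, 2:149--162, 1973.

\bibitem{Griffith}
V.~Griffith, E.~K.~P. Chong, R.~G. James, C.~J. Ellison, and J.~P. Crutchfield, ``Intersection information based on common randomness,'' \emph{Entropy}, 16(4):1985--2000, 2014.

\bibitem{BROJA}
N.~Bertschinger, J.~Rauh, E.~Olbrich, J.~Jost, and N.~Ay, ``Quantifying unique information,'' \emph{Entropy}, 16(4):2161--2183, 2014.
\end{thebibliography}

\appendix
The proof of Theorem~\ref{thm:main} uses nothing in this appendix. Below, the components of an equivalent model are regarded as functions of the original sources. A nonconstant target component cannot belong to an idle source, because that source is independent of $T$.

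\subsection{Proof of Lemma~\ref{lem:rigid}}
\label{app:rigid}
\begin{proof}
Consider a model equivalent to~\eqref{eq:four}. Its nonconstant target components belong to $S_1$ or $S_2$. Conversely, every component of $S_1$ or $S_2$ is determined by $T$, and so is a target component by~(i).

Since $0<p<1$, every combination of source values has positive probability. A nonconstant function of $S_i$ is therefore not a function of the other sources. Hence every nonconstant component of $S_i$, $i\in\{1,2\}$, has label $\{\{i\}\}$. It follows that $H(U_{\{\{i\}\}})=H(S_i)=2$ and that all other atoms vanish.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:cyclic}}
\label{app:cyclic}
\begin{proof}
\noindent\textbf{Step 1 (Model conditions).}
Each $y_i$ is a fair bit independent of $T$, as is each idle bit. This gives~(i) and~(ii). Idle bits affect neither recovery nor independence of a target bit, so for~(iii) it suffices to consider $\boldB\subseteq\{1,2,3\}$.

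As in Lemma~\ref{lem:four}, any two of $t_1,t_2,t_3$ are independent and fair. For $j\ne i$, the bits $t_j,t_i,y_i$ are then mutually independent, so $S_i$ contains $t_i$ and is independent of $t_j$. Any two of the three sources have the form $S_i,S_{i+1}$. They contain $t_i$ and $t_{i+1}$, and they determine
\[
t_{i+2}=y_i\oplus t_{i+1}\oplus y_{i+1}.
\]
This gives~(iii).

\smallskip
\noindent\textbf{Step 2 (Atoms and mutual information).}
By Step~1, $\alpha(t_i)=\{\{i\}\{jk\}\}$, where $\{i,j,k\}=\{1,2,3\}$. These labels are distinct, so each nonempty $U_\alpha$ is a single fair bit. Thus the block condition follows from~(iii), and the atoms are as claimed. Given its parity, $T$ is uniform on four values, so $I(\boldS;T)=H(T)=2+h(p)$.

\smallskip
\noindent\textbf{Step 3 (Equivalent models).}
Let $0<p<1$, and let $q$ be a nonconstant target component of an equivalent model. Then $q=g(t_i,y_i)$ for some $i\le3$ and some function $g$. Since $q$ is determined by $T$, while $y_i$ is fair and independent of $T$, we have $g(t_i,0)=g(t_i,1)$. Hence $q$ is a relabeling of the bit $t_i$ and has the same label. Because $T$ takes eight values, all three bits $t_i$ must occur in this way. The atoms are therefore those of Step~2.
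\end{proof}

\end{document}
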